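# On Accumulation Points of the Extended Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Every accumulation point of the extended cutting plane method for convex MINLP is a global optimum. This article examines whether more is true when every master problem has a unique solution. The method is applied to the epigraph of a convex function, intersected with a polytope. Every bounded sequence in $\mathbb R^m$ is shown to occur as $m$ coordinates of the iterates, for a function of $3m+6$ variables with a Lipschitz gradient and quadratic growth. Continuous problems in at least two variables, with no linear constraint active at an optimum, are then considered. If the optimal set has empty interior, each of its nonempty compact subsets is the set of accumulation points for some $C^\infty$ function. If it has interior points, an infinite run with unique master solutions never converges.

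**Keywords:** Accumulation point; Convex MINLP; Counterexample; Extended cutting plane algorithm; Kelley's method; Quadratic growth

## 1 Introduction

The Extended Cutting Plane (ECP) method [12] carries the method of Cheney, Goldstein and Kelley [5, 7] over to Mixed-Integer NonLinear Programming (MINLP). Eronen, Mäkelä and Westerlund [6] proved that its accumulation points are global optima even when arbitrary subgradients are used, and remarked that there may be many such points. Recent analysis of ECP cuts within outer approximation also relies on convergent subsequences [10].

For some related methods the behaviour of the whole sequence is known. The centres of the proximal bundle method converge when a minimizer exists [8]. On the other hand, Bolte and Pauwels [3] constructed smooth convex counterexamples for several classical methods, and Bolte, Combettes and Pauwels [2] showed that Frank–Wolfe iterates may diverge. These are the closest earlier results, and we follow their strategy of designing the iterates first and the function afterwards. The classical bad example for Kelley's method (see [9, Section 3.3]) concerns speed and has a unique optimum.

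This paper studies how far the convergence theorem of [6] can be strengthened. Divergence is trivial if master problems have ties, since an unused variable can then be moved at will. We therefore require unique master solutions and construct differentiable functions, so that the algorithm has no choices to make. We know of no earlier description of the accumulation points of such runs.

Section 2 states the problem and the algorithm. In section 3 some coordinates of the iterates are made to follow any bounded sequence, despite a Lipschitz gradient and quadratic growth. Section 4 treats continuous problems whose linear constraints are inactive at the optima. It determines all possible sets of accumulation points when the optimal set has empty interior, and those with at most two points otherwise. Section 5 gives a small explicit example and section 6 concludes.

## 2 The optimization problem

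Let $f:\mathbb R^n\to\mathbb R$ be convex, let $L\subset\mathbb R^{n+1}$ be a polytope and let $I\subseteq\{1,\dots,n\}$. We consider the feasible problem

$$\min\ \mu\quad\text{s.t.}\quad f(z)-\mu\le0,\quad (z,\mu)\in L,\quad z_i\in\mathbb Z\ \ (i\in I).\tag{P}$$

This is a convex MINLP problem with a linear objective and one nonlinear constraint. The linear constraints may involve $\mu$. In our constructions, those that do are inactive at every optimum.

**ECP Algorithm 2.1** (zero tolerance).

*Step 0.* Set $k=0$.

*Step 1.* Find a solution $(z^k,\mu_k)$ of the master problem
$$\min\ \mu\quad\text{s.t.}\quad l_j(z)\le\mu\ \ (0\le j<k),\quad(z,\mu)\in L,\quad z_i\in\mathbb Z\ \ (i\in I).$$

*Step 2.* Stop if $f(z^k)\le\mu_k$.

*Step 3.* Choose $\xi^k\in\partial f(z^k)$ and define the cut $l_k(z)=f(z^k)+(\xi^k)^T(z-z^k)$. Increase $k$ by one and return to step 1.

**Definition 2.1.** A run is *tie-free* if it is infinite and each master problem has exactly one solution.

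If $f$ is differentiable, a tie-free run is the only possible run. Two known results are needed.

**Lemma 2.1** ([6, Theorem 3.2]). Every accumulation point of $(z^k,\mu_k)$ solves (P).

*Proof:* For $j<k$ we have $f(z^j)+(\xi^j)^T(z^k-z^j)\le\mu_k$, and the subgradients are bounded. Letting $j$ and $k$ grow along a convergent subsequence shows that its limit is feasible. The limit is optimal because each master problem is a relaxation of (P). □

**Lemma 2.2.** Let an affine function $\ell_w$ be given for each point $w$ of a set $E\subset\mathbb R^n$. Suppose that for some $M>0$
$$\ell_w(w)-\ell_{w'}(w)\ge\tfrac1{2M}\|\nabla\ell_w-\nabla\ell_{w'}\|^2\qquad\text{for all }w,w'\in E.$$
Then some convex function on $\mathbb R^n$ with a Lipschitz gradient has linearization $\ell_w$ at every $w\in E$.

*Proof:* See [1], or [11] for finite $E$. □

## 3 Prescribed iterates

Let $t^0,t^1,\dots$ be any sequence in $[-R,R]^m$, and put $t^j=0$ for $j<0$. The construction starts from the run
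$$x_k=(-\tfrac12)^k,\qquad\mu_k=-8x_k^2$$
of the method on the function $x^2$, in which only the two latest cuts are active. Additional variables, acting as a clock, will make $m+1$ older cuts active as well. Small slopes on those cuts then force $t=t^k$.

Let $N=2m+5$ and $S=\{4,6,\dots,2m+4\}$. The variables are
$$z=(x,t,v)\in X:=[-1,1]\times[-R,R]^m\times\Delta,$$
where $\Delta$ is the standard simplex in $\mathbb R^N$. Its coordinates $v_i$ and vertices $e_i$ are indexed modulo $N$. The intended iterates and optimal set are
$$z^k=(x_k,t^k,e_k),\qquad F=\{z\in X\mid x=0\}.$$

Put $d_s=1-2(-2)^{-s}-8\cdot4^{-s}$. For $0\le s<N$ let $c_s=d_s$ if $s\in\{1,2\}\cup S$, and $c_s=\frac12$ otherwise. Then
$$c_1=c_2=0,\qquad \tfrac12\le c_s\le1-2^{2-N}\quad(s\ne1,2).\tag{1}$$

Let $w_1,\dots,w_m$ be the unit coordinate vectors of $\mathbb R^m$ and let $w_0=-\sum_{i\ge1}w_i$. Put $b_j=w_i$, where $i\equiv\lfloor j/2\rfloor\pmod{m+1}$. For $j>-N$ define $\beta_j=\eta^{j+N}x_j^2b_j$ and
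$$l_j(z)=2x_jx-x_j^2+\beta_j^Tt+\sum_{s=0}^{N-1}\big(c_sx_j^2-\beta_j^Tt^{j+s}\big)v_{j+s}.$$
Here $\eta\in(0,1)$ is small in terms of $m$ and $R$. In particular $2mR\eta\le2^{-N}$, so (1) gives
$$l_j(z)\le2x_jx-3\cdot2^{-N}x_j^2\qquad(z\in X).\tag{2}$$
The functions with negative indices serve as linear constraints:
$$L=\{(z,\mu)\in X\times[-9,1]\mid l_j(z)\le\mu\ \text{ for }-N<j<0\}.$$

**Lemma 3.1.** Let $k\ge0$. Then $l_k(z^k)=\frac32x_k^2$, and $l_j(z^k)\le\mu_k$ for $-N<j<k$, with equality if $k-j\in\{1,2\}\cup S$. If $k-j\ge N$, then $l_j(z^k)\le-2^{-N}x_j^2$.

*Proof:* Let $s=k-j$. For $0\le s<N$ the terms with $\beta_j$ cancel, and
$$l_j(z^k)-\mu_k=(c_s-d_s)x_j^2.$$
The claims for these $s$ follow, since $d_0=-9$ and $d_s>1$ for odd $s\ge3$. For $s\ge N$, inequality (2) gives $l_j(z^k)\le-2^{-N}x_j^2<-8\cdot4^{-s}x_j^2=\mu_k$. □

**Lemma 3.2.** If $\eta$ is small enough, then for every $k\ge0$ the point $(z^k,\mu_k)$ is the only minimizer of $\mu$ over $L$ subject to $l_j(z)\le\mu$, $0\le j<k$.

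*Proof:* The point is feasible by lemma 3.1. Let $(z,\mu)$ be feasible with $\mu\le\mu_k$, and write
$$\zeta=(x-x_k)/x_k,\qquad\tau=\eta^{k+N-4}(t-t^k),\qquad\nu=1-v_k\ge0.$$
Constants in $O(\cdot)$ depend only on $m$ and $R$. For $s\in\{1,2\}\cup S$ we have $l_{k-s}(z)\le l_{k-s}(z^k)$. After division by $x_k^2$ this reads
$$2(-2)^s\zeta+4^s\sum_{i=1}^{N-1}(c_{s+i}-c_s)v_{k+i}+4^s\eta^{4-s}b_{k-s}^T\tau\le O(\eta)\nu,\tag{3}$$
where subscripts of $c$ are taken modulo $N$.

Add twice the inequality for $s=1$ to the inequality for $s=2$. The variable $\zeta$ cancels. By (1), each $v_{k+i}$ has coefficient $8c_{1+i}+16c_{2+i}\ge4$. Hence $4\nu\le O(\eta)(\nu+\|\tau\|)$, and so $\nu=O(\eta)\|\tau\|$. The same two inequalities, used separately, now give $|\zeta|=O(\eta)\|\tau\|$.

As $s$ runs through $S$, the vector $b_{k-s}$ runs through $w_0,\dots,w_m$. One of these satisfies $b_{k-s}^T\tau\ge\gamma\|\tau\|$, where $\gamma>0$ depends only on $m$. Since $s\ge4$, inequality (3) yields $\gamma\|\tau\|\le O(\eta)\|\tau\|$. For small $\eta$ this forces $\tau=0$. Then $z=z^k$ and $\mu\ge l_{k-1}(z^k)=\mu_k$. □

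It remains to find a function that generates these cuts.

**Theorem 3.1.** For every bounded sequence $(t^k)$ in $\mathbb R^m$ there is a problem (P) with $n=3m+6$, $I=\emptyset$ and optimal set $F\times\{0\}$ such that:

1. $f$ has a Lipschitz gradient, and for some $\varepsilon>0$ we have $f(z)\ge\varepsilon\operatorname{dist}(z,F)^2$ whenever $(z,\mu)\in L$;
2. the run is tie-free, with $f(z^k)=\frac32\,4^{-k}$ and $\mu_k=-8\cdot4^{-k}$;
3. $m$ fixed coordinates of $z^k$ equal $t^k$ for every $k$.

The same holds if integrality is imposed on any coordinates in which all the $t^k$ are integers.

*Proof:* Let $E=F\cup\{z^k\mid k\ge0\}$. Put $\ell_w=l_k$ for $w=z^k$ and $\ell_w=0$ for $w\in F$. We claim that distinct points $w,w'\in E$ with first coordinates $x,x'$ satisfy
$$\ell_w(w)-\ell_{w'}(w)\ge4^{-N}\max\{x^2,x'^2\}.\tag{4}$$
For $w=z^k$ and $w'=z^j$ with $j<k$, this follows from lemma 3.1. For $j>k$, inequality (2) gives $l_j(z^k)\le x_k^2$, so the left side is at least $\frac12x_k^2$. If either point lies in $F$, then (4) follows from (2) and $l_k(z^k)=\frac32x_k^2$.

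Let $\varepsilon=4^{-N}/8$, and subtract from each $\ell_w$ the linearization of $\varepsilon x^2$ at $w$. The left side of (4) decreases by $\varepsilon(x-x')^2$, which is at most half of the right side. The resulting affine function at $w$ has a gradient of norm $O(|x|)$. Lemma 2.2 therefore gives a convex function $g$ with a Lipschitz gradient and these linearizations. Since $g$ and $\nabla g$ vanish on $F$, we have $g\ge0$.

The function $f=g+\varepsilon x^2$ satisfies statement 1 and has linearization $l_k$ at $z^k$. By (2), $F\times\{0\}\subset L$, so this is the optimal set. Lemma 3.2 and induction give statements 2 and 3. Integrality conditions satisfied by all $z^k$ do not change the master solutions. □

Since $f(z^k)$ decreases strictly, returning the best iterate found does not restore convergence. Nor does the arithmetic mean, as the means of a bounded sequence may diverge. If step 2 is given a tolerance $\epsilon_g>0$, the method returns $t^k$ for the first $k$ with $\frac{19}2\,4^{-k}\le\epsilon_g$. Each division of the tolerance by four can thus change the reported integer assignment in any prescribed way.

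For continuous problems, the function in theorem 3.1 cannot in general be analytic.

**Theorem 3.2.** Let $I=\emptyset$, let $f$ be real analytic, and suppose that $f(z)=\mu$ at every optimum of (P). If step 1 always returns the lexicographically smallest solution, then an infinite run converges to the lexicographically smallest optimum.

*Proof:* Let $(b,\mu^*)$ be that optimum. Suppose that a subsequence converges to another optimum $(a,\mu^*)$. Then $f$ is constant on the segment from $a$ to $b$, and by analyticity on the whole line. Every cut is bounded above on this line, so it is constant in the direction $b-a$.

Far along the subsequence, each constraint of $L$ active at $(z^k,\mu_k)$ is also active at $(a,\mu^*)$. Hence $(z^k+\theta(b-a),\mu_k)\in L$ for small $\theta>0$. This is a lexicographically smaller master solution, a contradiction. □

## 4 About the sets of accumulation points

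Theorem 3.1 controls a projection of the iterates and uses additional variables. We now prescribe the dimension, the optimal set and the whole set of accumulation points. Throughout this section $I=\emptyset$, $n\ge2$, and $F\subset\mathbb R^n$ is nonempty, compact and convex.

**Definition 4.1.** A set $A$ is *attainable* for $F$ if it is the set of accumulation points of $(z^k)$ in a tie-free run of some problem (P) in which $f\ge0$, $F=\{z\mid f(z)=0\}$ and $F\times\{0\}\subset\operatorname{int}L$.

By lemma 2.1, an attainable set is a nonempty compact subset of $F$.

### 4.1 A necessary condition

**Lemma 4.1.** Suppose that $F$ has interior points and $A$ is attainable. Then $A$ lies on the boundary of $F$, and $0$ is a convex combination of unit outer normals of $F$ at points of $A$.

*Proof:* The set $F\times\{0\}$ is feasible in every master problem, so uniqueness gives $\mu_k<0$. Thus no cut is identically zero. It follows that $\xi^k\ne0$ and $z^k\notin\operatorname{int}F$.

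By lemma 2.1, the constraints of $L$ are inactive for large $k$. The KKT-conditions and Carathéodory's theorem then express $0$ as a convex combination of $n+1$ vectors $\xi^j/\|\xi^j\|$, whose indices $j=j_0(k),\dots,j_n(k)$ belong to active cuts. Pass to a subsequence on which these vectors, their coefficients, the points $z^{j_i(k)}$ and the points $z^k$ all converge. We may also assume that each $j_i(k)$ is constant or tends to infinity.

Suppose that $j=j_i(k)$ tends to infinity. For $z\in F$ we have $(\xi^j)^T(z-z^j)\le-f(z^j)\le0$. Hence the limit vector is an outer normal at $\lim z^j\in A$.

If $j$ is constant, then $l_j(z^k)=\mu_k$ shows that $l_j$ vanishes at $\lim z^k\in A$. Since $l_j\le0$ on $F$, the vector $\xi^j$ is an outer normal at that point. □

### 4.2 The construction

**Lemma 4.2.** Let $F^+$ and $F^-$ be the sets of maximizers and minimizers over $F$ of a nonzero linear function. For any nonempty compact sets $A^\pm\subseteq F^\pm$, the set $A^+\cup A^-$ is attainable with $f\in C^\infty(\mathbb R^n)$.

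In the proof, the zero sets of the cuts form two flat pyramids, one above $F$ and one below it. A nearly horizontal cut of very small weight on one side drives the iterates to the peak on the other side. That peak is lowered in small steps and then moved to a new position in one step, after which the two sides exchange roles.

*Proof:* After a rigid motion, write $z=(t,x)\in\mathbb R^m\times\mathbb R$ with $m=n-1$, so that $|x|\le h$ on $F$ and $F^\pm=F\cap\{x=\pm h\}$. Choose $R\ge1$ with $\|z\|\le R-1$ on $F$, and let $T=\{t\mid\|t\|\le2R\}$.

Put $\sigma_p=(-1)^p$ and $\eta_p=(2m)^{-p}$. Choose points $(a_p,\sigma_ph)$ that lie in $A^+$ for even $p$ and in $A^-$ for odd $p$, and that accumulate at every point of $A^+\cup A^-$. The construction has stages $p\ge p_0$, where $p_0$ is large. The number $p_0$ and the constants in $O(\cdot)$ depend only on $n$ and $R$.

**Part 1: affine functions of $t$.** For each $p$, choose unit vectors $w_0^p,\dots,w_m^p$ forming a regular simplex centred at $0$, such that
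$$a_p-a_{p-2}=d_pw^p_{i_p}$$
for some index $i_p$ and some $0\le d_p\le2R$. If $m=1$, always use $1$ and $-1$. If $m\ge2$, obtain the vectors from those of stage $p-2$ by a plane rotation through an angle of at most $\pi$. Define
$$\lambda_i^p(t)=40R\eta_p+\eta_p(w_i^p)^T(t-a_p),$$
$$\kappa_p(t)=40R\eta_p-\eta_p^2+\eta_p^2(w_0^p)^T(t-a_p).$$
We call $\kappa_p$ the *cap* of stage $p$.

For $s\in[0,1]$, let $w_i(s)$ perform the rotation from $w_i^{p-2}$ to $w_i^p$ at constant speed. Let $\eta(s)$ vary linearly from $\eta_{p-2}$ to $\eta_p$, and let $H(s)$ vary linearly from $40R\eta_{p-2}$ to $(40R+d_p/m)\eta_p$. Put
$$\lambda_i(t;s)=H(s)+\eta(s)w_i(s)^T(t-a_{p-2}).$$
At $s=0$ this equals $\lambda_i^{p-2}$. Distinct vertices of the simplex have inner product $-1/m$. Hence at $s=1$ the function equals $\lambda_i^p$ for $i\ne i_p$, and it equals $\lambda_i^p+\eta_pd_p(1+1/m)$ for $i=i_p$. On $T$,
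$$\partial_s\lambda_i(t;s)\le\big(-40+\tfrac{42}4+3(1+\pi)\big)R\eta_{p-2}\le-\eta_p.$$

Stage $p$ is the following list of $np+1$ functions. For $s=1/p,2/p,\dots,1$ in turn, list the $n$ functions $\lambda_i(\cdot\,;s)$, with index $i_p$ last. Replace the very last of these by $\lambda^p_{i_p}$, and then append $\kappa_p$. On $T$ we obtain:

* **(a)** Each function other than the cap lies at least $\eta_p/p$ below its predecessor with the same index $i$. The first predecessor is $\lambda_i^{p-2}$.
* **(b)** All functions of stage $p$ lie between $37R\eta_p$ and $43R\eta_{p-2}$. Moreover, $\lambda_i^p\le43R\eta_p$.

**Part 2: the pyramids.** Fix $p\ge p_0+2$. For $1\le r\le np$, let $\Pi_r$ contain the latest function of each index among the first $r$ functions of stage $p$, using $\lambda_i^{p-2}$ if there is none. Let
$$\Pi_0=\{\kappa_{p-2},\lambda_1^{p-2},\dots,\lambda_m^{p-2}\}.$$
We claim the following for $0\le r\le np$.

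* **(c)** The convex hull of the gradients in $\Pi_r$ contains the ball of radius $2\eta_{p-1}^2$ about $0$. Hence the functions in $\Pi_r$ have a common value $u^*$ at exactly one point $t^*$.
* **(d)** If $r<np$, then $t^*=a_{p-2}+O(1/p)$. If $r=np$, then $t^*=a_p$.
* **(e)** Every function outside $\Pi_r$ listed so far in stages of the same parity is at least $u^*+e^{-O(p)}$ at $t^*$.
* **(f)** Function number $r+1$ of stage $p$ is at most $u^*-e^{-O(p)}$ at $t^*$.

First let $r\ge1$. The gradients are within $O(\eta_p/p)$ of the vertices of a regular simplex centred at $0$ with circumradius at least $\eta_p$. Their hull therefore contains the ball of radius $\eta_p/(2m)$, and the barycentric coordinates $\theta_i$ of $0$ are at least $1/(2n)$. This proves (c).

For $r<np$, the values of the functions at $a_{p-2}$ differ by $O(\eta_p/p)$. Together with the radius just obtained, this gives (d). For $r=np$ the functions are the $\lambda_i^p$, which agree at $a_p$.

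Property (a) gives (e) for all functions except caps. It also gives
$$u^*=\sum_{\lambda_i\in\Pi_r}\theta_i\lambda_i(a_{p-2})\le40R\eta_{p-2}-\frac{\eta_p}{2np}.$$
On $T$ we have $\kappa_{p-2}\ge40R\eta_{p-2}-4R\eta_{p-2}^2$, and older caps are larger still by (b). This completes (e). Property (f) follows from (a) if $r<np$, and from $\kappa_p(a_p)=u^*-\eta_p^2$ if $r=np$.

Now let $r=0$ and write $\eta=\eta_{p-2}$. The hull of the gradients contains the ball of radius $\eta^2/m\ge2\eta_{p-1}^2$. Direct calculation gives
$$t^*=a_{p-2}+\frac{m\eta}{1+m\eta}\,w_0^{p-2},\qquad\lambda_0^{p-2}(t^*)-u^*=\frac{n\eta^2}{1+m\eta},\qquad u^*<40R\eta.$$
Since $n\eta^2=o(\eta_p/p)$, these formulas, (a) and (b) prove (c)–(f).

**Part 3: the master problems.** To each function $\lambda$ of stage $p$ assign the cut
$$l(z)=\omega\,\big(\sigma_px-h-\lambda(t)\big).$$
The weight $\omega$ is $\exp(-p^5-rp^2)$ for function number $r\le np$. For the cap it is $\exp(-(p+1)^5-(p+1)^4)$.

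Let $L$ be the box $[-R,R]^n\times[-1,1]$ intersected with the constraints $l(z)\le\mu$ of stages $p_0$ and $p_0+1$. By (b), all cuts are negative on $F$, so $F\times\{0\}\subset\operatorname{int}L$. Number the cuts of the later stages $l_0,l_1,\dots$ in the order listed.

Consider the master problem containing the stages before $p$ and the first $r$ cuts of stage $p$, where $0\le r\le np$. Let $\bar\omega=\exp(-p^5-p^4)$ be the weight of $\kappa_{p-1}$. Every other cut present satisfies $\epsilon_\lambda:=\bar\omega/\omega\le e^{-p^2}$. In the variables $u=\sigma_px-h$ and $\rho=-\mu/\bar\omega$, the problem is to maximize $\rho$ subject to the box and
$$\begin{aligned}
\rho&\le u+2h+\kappa_{p-1}(t),\\
u+\epsilon_\lambda\rho&\le\lambda(t)&&\text{for cuts of the same parity as }p,\\
-u-2h+\epsilon_\lambda\rho&\le\lambda(t)&&\text{for the remaining cuts.}
\end{aligned}$$

Take the first constraint and the $n$ constraints from $\Pi_r$ as a basis, and for the moment set all $\epsilon_\lambda=0$. The basic solution has $(t,u)=(t^*,u^*)$ and $e^{-O(p)}\le\rho\le O(1)$. Its multipliers are $1$ and the barycentric coordinates of $-\nabla\kappa_{p-1}$ with respect to the gradients in $\Pi_r$.

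By (c), these multipliers and the absolute value of the basis determinant are at least $e^{-O(p)}$. The entries are bounded, so the inverse basis matrix has norm $e^{O(p)}$. By (b) and (e), every other cut has slack at least $e^{-O(p)}$.

Restoring the numbers $\epsilon_\lambda$ changes the basic solution, the multipliers and the slacks by at most $e^{-p^2+O(p)}$. The basic solution therefore remains feasible, lies inside the box, and has strictly positive multipliers. It is the unique master solution.

Call these solutions $(z^k,\mu_k)$. They have $\mu_k<0$ and $\|z^k\|<R$. By (b) and (d), the accumulation points of $(z^k)$ are exactly $A^+\cup A^-$.

Let $\omega_k$ be the weight of $l_k$. By (f), $l_k(z^k)\ge\omega_ke^{-O(p)}$. Earlier cuts and cuts of the other parity are negative at $z^k$. Later cuts of the same parity have weights at most $\omega_ke^{-p^2}$. Consequently
$$l_k(z^k)>0,\qquad l_j(z^k)<\tfrac13l_k(z^k)\quad(j\ne k).\tag{5}$$

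**Part 4: the function.** We first construct a term that makes the zero set equal to $F$. Take countably many $C^\infty$ convex functions $\psi_i\ge0$, each vanishing near $F$, such that at each point outside $F$ one of them is positive. Separating hyperplanes provide such functions.

Each $\psi_i$ vanishes near all but finitely many $z^k$. With sufficiently small positive coefficients, the sum $\psi=\sum_i\alpha_i\psi_i$ is therefore $C^\infty$, convex and zero exactly on $F$. In addition, its value and gradient at each $z^k$ can be kept below any positive bound prescribed for that $k$.

Let $\tilde l_k$ be $l_k$ minus the linearization of $\psi$ at $z^k$. For fixed $j$, the second inequality in (5) has a positive margin independent of $k$, because $l_j<0$ on $F$ and $\operatorname{dist}(z^k,F)\to0$. We can thus choose $\psi$ so that
$$\tilde l_k(z^k)>0,\qquad\tilde l_j(z^k)<\tfrac12\tilde l_k(z^k)\quad(j\ne k).\tag{6}$$
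We also require $|\tilde l_k-l_k|\le\omega_k\eta_p$ on the ball $B=\{z\mid\|z\|<2R\}$, where $p$ is the stage of $l_k$. In particular, $\tilde l_k<0$ on $F$.

The maximum of the $\tilde l_k$ is now smoothed by the device used for smooth norms on the sequence space $c_0$ (see [4]). Let $\Phi$ be a $C^\infty$ convex function that vanishes on $(-\infty,\frac12]$, is positive elsewhere, and satisfies $\Phi(1)=1$. Put
$$g(z)=\inf\Big\{s>0\ \Big|\ \sum_k\Phi\big(\tilde l_k(z)/s\big)\le1\Big\}.$$
The functions $s\Phi(\tilde l_k(z)/s)$ are jointly convex for $s>0$, so $g$ is convex. It lies between $G=\max\{0,\sup_k\tilde l_k\}$ and $2G$. Hence $g=0$ on $F$. By (6), $g=\tilde l_k$ near $z^k$.

Suppose that $s=g(z)>0$. Near $z$, only the finitely many terms with $\tilde l_k(z)\ge s/2$ can be nonzero. The function $\hat g=g/s$ satisfies
$$\sum_k\Phi\big((\tilde l_k/s)/\hat g\big)=1.\tag{7}$$
At $z$, the derivative of the left side with respect to $\hat g$ is at most $-1$, since $y\Phi'(y)\ge\Phi(y)$. Thus $g$ is $C^\infty$ near $z$. Repeated differentiation of (7) bounds each derivative of $\hat g$ at $z$ by a fixed polynomial in the number of these terms and their largest gradient norm $\|\nabla\tilde l_k\|/s$.

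We show that both quantities are at most $s^{-o(1)}$, uniformly for $z\in B$ as $s\to0$. Suppose that a cut of stage $p$ has $\tilde l_k(z)\ge s/2$. Then $s=O(e^{-p^5})$, so the number of such cuts is $O(\log(1/s))$.

Moreover, (b) gives $\sigma_px-h\ge36R\eta_p$, whereas $\lambda_0^{p+2}\le11R\eta_p$. The cut belonging to $\lambda_0^{p+2}$ therefore shows that $s\ge\exp(-p^5-O(p^4))$. Hence $p\to\infty$ as $s\to0$, and
$$\|\nabla\tilde l_k\|=O(e^{-p^5})\le s^{1-o(1)}.$$

It follows that each derivative of $g$ is bounded by $s^{1-o(1)}$, and so tends to zero at the zero set of $g$ in $B$. The mean value theorem and induction on the order give $g\in C^\infty(B)$.

Finally, let $q(z)=\|z\|^2-2R^2$. Let $\chi$ be a $C^\infty$ convex function on $\mathbb R$ that equals the absolute value outside $(-1,1)$. Define
$$f=\tfrac12\big(g+q+\chi(g-q)\big)+\psi.$$
The first term is convex and at least $g$. It equals $g$ for $\|z\|\le R$. Since the weights are small, it equals $q$ for $\|z\|\ge1.9R$. Thus $f$ is $C^\infty$, convex, nonnegative and zero exactly on $F$.

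The linearization of $f$ at $z^k$ is $l_k$, and $f(z^k)>0>\mu_k$. The algorithm therefore follows the run of part 3. □

The two lemmas give the main result of this section.

**Theorem 4.1.** Let $n\ge2$ and let $F\subset\mathbb R^n$ be nonempty, compact and convex.

1. If $F$ has empty interior, the attainable sets are exactly the nonempty compact subsets of $F$.
2. If $F$ has interior points, no singleton is attainable. A two-point subset of $F$ is attainable if and only if its points lie on two distinct parallel supporting hyperplanes of $F$.

The attainable sets in statements 1 and 2 are attained with $C^\infty$ functions. The exclusions hold for all convex functions and all choices of subgradients.

*Proof:* If $F$ has empty interior, it lies in a hyperplane. Apply lemma 4.2 with $F^+=F^-=F$ and $A^+=A^-=A$.

If $F$ has interior points, its normal cones are pointed, so lemma 4.1 excludes singletons. For $A=\{a,b\}$ the same lemma gives a nonzero outer normal at $a$ whose negative is an outer normal at $b$. The converse is lemma 4.2. □

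## 5 An example problem

Divergence also occurs for a simple semialgebraic function when $L$ is a box. Let
$$f(x,t)=\frac{\max\{x,0\}^2}{2+t}+\frac{\min\{x,0\}^2}{2-t},\qquad L=[-1,6]\times[-1,1]\times[-20,40].$$
On the rectangle, $f$ is convex, has a Lipschitz gradient and satisfies $f\ge x^2/3$. It extends to $\mathbb R^2$ as the supremum of its linearizations over a small neighbourhood of the rectangle. The minimizers form the segment $x=0$.

A point with $x>0$ generates the cut $2ax-a^2(2+t)$, where $a=x/(2+t)$. A point with $x<0$ generates the cut $-2bx-b^2(2-t)$, where $b=-x/(2-t)$. Every point of the rectangle solves the first master problem, and we start from $z^0=(6,1)$. The next master problem has the unique solution $z^1=(-1,1)$. These two points give $a=2$ and $b=1$.

For each fixed $t$, all cuts are tangents of $f(\cdot,t)$. Hence only the smallest $a$ and $b$ matter. Their cuts meet at
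$$x=\frac{a^2(2+t)-b^2(2-t)}{2(a+b)},\qquad\mu=-ab\Big(2+\frac{a-b}{a+b}\,t\Big).$$

If $a>b$, the unique master solution has $t=1$, and $a$ is replaced by
$$a'=\frac{3a^2-b^2}{6(a+b)}\in\Big(0,\frac a2\Big).$$
The case $b>a$ is symmetric, with $t=-1$. A tie $a'=b$ would require $a/b=1+\sqrt{10/3}$, which is impossible because $a$ and $b$ are rational. The bounds on $x$ are inactive for $k=2,3$ by table 1, and afterwards because $|x|<\frac32\max\{a,b\}<1$.

| $k$ | $a$ | $b$ | $x^k$ | $t^k$ | $\mu_k$ |
|---|---|---|---|---|---|
| 2 | 2.000 | 1.000 | 1.833 | 1 | −4.667 |
| 3 | 0.611 | 1.000 | −0.815 | −1 | −1.370 |
| 4 | 0.611 | 0.272 | 0.593 | 1 | −0.396 |
| 5 | 0.198 | 0.272 | −0.194 | −1 | −0.116 |
| 6 | 0.198 | 0.065 | 0.215 | 1 | −0.032 |
| 7 | 0.072 | 0.065 | 0.041 | 1 | −0.010 |

Table 1: Iterates of the example, rounded to three decimals

The larger of $a$ and $b$ is more than halved at each step, while the other stays fixed. Thus $t^k$ changes sign infinitely often, and the accumulation points are $(0,1)$ and $(0,-1)$. The run is the same if $t$ is an integer variable.

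## 6 Conclusions

The convergence theorem for the ECP method cannot be improved to convergence of the whole sequence by assuming unique master solutions, a Lipschitz gradient and quadratic growth. Under these assumptions some coordinates of the iterates can follow any bounded sequence. For the continuous problems of section 4 whose optimal set has empty interior, optimality and compactness are the only restrictions on the nonempty set of accumulation points, even for $C^\infty$ functions.

Two questions remain open. For optimal sets with interior points, attainable sets of three or more points are only partly described by lemmas 4.1 and 4.2. Also, the functions of section 4 do not have quadratic growth, and we have not determined which sets are attainable under that assumption.

## References

[1] AZAGRA, D., LE GRUYER, E., AND MUDARRA, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis 274* (2018), 3003–3032.

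[2] BOLTE, J., COMBETTES, C. W., AND PAUWELS, E. The iterates of the Frank–Wolfe algorithm may not converge. *Mathematics of Operations Research 49* (2024), 2565–2578.

[3] BOLTE, J., AND PAUWELS, E. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming 195* (2022), 553–603.

[4] BONIC, R., AND FRAMPTON, J. Smooth functions on Banach manifolds. *Journal of Mathematics and Mechanics 15* (1966), 877–898.

[5] CHENEY, E. W., AND GOLDSTEIN, A. A. Newton's method for convex programming and Tchebycheff approximation. *Numerische Mathematik 1* (1959), 253–268.

[6] ERONEN, V.-P., MÄKELÄ, M. M., AND WESTERLUND, T. *On Convex Nonsmooth MINLP*. TUCS Technical Report 988, 2010. See also: On the generalization of ECP and OA methods to nonsmooth convex MINLP problems. *Optimization 63* (2014), 1057–1073.

[7] KELLEY, J. E. The cutting-plane method for solving convex programs. *Journal of SIAM 8* (1960), 703–712.

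[8] KIWIEL, K. C. Proximity control in bundle methods for convex nondifferentiable minimization. *Mathematical Programming 46* (1990), 105–122.

[9] NESTEROV, Y. *Introductory Lectures on Convex Optimization*. Kluwer, Boston, 2004.

[10] TAMM, E., AND KRONQVIST, J. Separation, constraint qualifications, and cycling in outer approximation. arXiv:2606.26897, 2026.

[11] TAYLOR, A. B., HENDRICKX, J. M., AND GLINEUR, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming 161* (2017), 307–345.

[12] WESTERLUND, T., AND PETTERSSON, F. An extended cutting plane method for solving convex MINLP problems. *Computers & Chemical Engineering 19* (1995), 131–136.
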